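\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ran}{\operatorname{Ran}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}\newcommand{\cT}{\mathcal T}

\title{Universality of the orthogonal--unitary crossover\\ in the dynamical mixing of a pure state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
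\noindent A real pure state is evolved with $N_{\rm s}$ independent real Hamiltonians and the outcomes are mixed. For three families of models we prove that, at short times, the level statistics in the bulk of a band of the mixed state, averaged over a mesoscopic window, follow the Pandey--Mehta crossover from the Gaussian orthogonal ensemble (GOE) to the Gaussian unitary ensemble (GUE). We compute the transition parameter exactly. The first family has GOE Hamiltonians and $N_{\rm s}$ proportional to the dimension $N$. The second is the random-field Heisenberg chain with a fixed number $k$ of excitations, a uniform initial state and $N_{\rm s}\propto N$. The third consists of random-field chains of $L$ spins with any bounded real nearest-neighbor interaction, a tilted product initial state and $N_{\rm s}\propto L^k$, $k\ge2$. Each Hamiltonian of the second family has only $O(N^{1/k})$ random variables, so the conjecture that the crossover requires of order $N$ of them fails for that initial state. The results follow from a universality theorem for Gram matrices of nearly real polynomial vectors, whose imaginary part may be a function of the real part.
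\end{abstract}

\section{Introduction}

Random density matrices describe quantum systems whose preparation or evolution is known only statistically. The best understood ensembles are static and have the spectra of Wishart matrices~\cite{ZPNC}. Carrera-N\'u\~nez, Mart\'inez-Arg\"uello, Torres and Torres-Herrera~\cite{CMTT} asked how this behavior develops in time. They evolved one real state with many independent real Hamiltonians of dimension $N$ and found numerically that the level statistics of the mixture pass from GOE to GUE. For GOE Hamiltonians, a heuristic expansion placed the crossover at $t\sim1/N$. In the random-field Heisenberg chain they saw the full crossover with one excitation, but not at half filling. They expected chaos of the Hamiltonian to be irrelevant, and conjectured that it must contain at least of order $N$ independent random variables.

The crossover itself was solved for Gaussian matrices by Pandey and Mehta~\cite{PM,MP}; see~\cite{FNH} for the spectral edges and the Laguerre case. It is expected to depend on one parameter, the mean square symmetry-breaking matrix element in units of the level spacing~\cite{FKPT}. Eisley and Zhang~\cite{EZ} recently proved its universality for the sum of a real Wigner matrix and a small independent complex one. A dynamically mixed state lacks this independence. In a spin chain, one set of fields determines both its real and its imaginary part, and there may be far fewer fields than amplitudes. Local laws for dependent columns~\cite{FMPW,MM} assume optimal concentration of quadratic forms, which fails here with two or more excitations, although the Marchenko--Pastur law survives~\cite{BVZ}. The loop equations that characterize GOE and GUE statistics~\cite{BH} do not close in the crossover.

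Here we prove that the crossover takes place in three families of models, and we determine its parameter as a function of time and of position in the spectrum. For GOE Hamiltonians this establishes the time scale proposed in~\cite{CMTT} and corrects the parameter. For spin chains with a uniform or product initial state, the number of random fields can be an arbitrarily small power of the number of levels, and the parameter does not depend on the interaction. The proof has three main ingredients. Every vector in a small spectral window has an almost Gaussian overlap with a new member of the ensemble. The strength of the imaginary part is conserved from macroscopic to almost microscopic scales. Finally, a local rotation invariance makes the imaginary part Gaussian and independent of the levels of the real part.

Section~\ref{s:models} introduces the models. Section~\ref{s:cross} states the results and settles the case of GOE Hamiltonians by means of a theorem on Gram matrices, which is proved in section~\ref{s:stat}. The spin chains are treated in section~\ref{s:spin}, and section~\ref{s:concl} contains our conclusions.

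\section{Ensembles of randomly evolved states}\label{s:models}

Write $n=N_{\rm s}$. Given a real unit vector $\Psi_0$ and independent copies $H_1,\dots,H_n$ of a real random Hamiltonian $H$, the mixed state is
\begin{equation}
\rho(t)=\frac1n\sum_{l=1}^n e^{-iH_lt}|\Psi_0\rangle\langle\Psi_0|e^{iH_lt}.
\end{equation}
The spin Hamiltonians live on a ring of $L$ sites and have the form
\begin{equation}\label{e:chain}
H=H_0+\sum_{j=1}^Lh_jS_j^z ,
\end{equation}
with independent fields uniform on $(-h,h)$ and any fixed $h>0$. We consider three models. Each comes with a scale $\theta$ for the eigenvalues and a number $\alpha$ that will measure the departure from reality. Throughout, $n\to\infty$, while $k$ and $\gamma\in(0,\infty)$ are fixed.

\begin{itemize}
\item[(I)] $H$ is an $N\times N$ GOE matrix with off-diagonal variance $1/2$, $\Psi_0$ is any real unit vector, and $N/n\to\gamma$. Put
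\[\theta=t^2/2,\qquad \alpha^2=Nt^2/8.\]
\item[(II)] $H_0=\sum_j\mathbf S_j\cdot\mathbf S_{j+1}$, and $\Psi_0$ has equal amplitudes on the $N=\binom Lk$ configurations with $k\ge1$ spins up. Here $N/n\to\gamma$. Put
\[\theta=(h^2t^2/3)^k/N,\qquad \alpha^2=kh^2t^2/15.\]
\item[(III)] $H_0$ is any deterministic sum of uniformly bounded real symmetric nearest-neighbor terms, and $\Psi_0=(\cos\vartheta\,|{\uparrow}\rangle+\sin\vartheta\,|{\downarrow}\rangle)^{\otimes L}$ with $\vartheta$ fixed and $\sin2\vartheta\ne0$. Here $N=2^L$ and $\binom Lk/n\to\gamma$ for some $k\ge2$. Put
\[\theta=(h^2t^2\sin^22\vartheta/12)^k,\qquad \alpha^2=kh^2t^2\cos^22\vartheta/15.\]
\end{itemize}
We study the band of eigenvalues of order $\theta$. Its density will be the Marchenko--Pastur density
\begin{equation}
\varrho(E)=\frac{\sqrt{(E_+-E)(E-E_-)}}{2\pi E},\qquad E_\pm=(1\pm\sqrt\gamma)^2 .
\end{equation}

\section{The GOE to GUE crossover}\label{s:cross}

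The Gaussian crossover ensemble is $S+iA$, where $S$ is a GOE matrix and $A$ is an independent real antisymmetric Gaussian matrix. Suppose that the variance of the entries of $A$, divided by the squared mean level spacing at the center, tends to $\Lambda\in[0,\infty)$. The unfolded levels in the central part of the spectrum then converge to a stationary Pfaffian point process $\cP_\Lambda$ of unit density~\cite{PM,MP}. Its pair correlation is
\[
1-\frac{\sin^2\pi x}{\pi^2x^2}+\frac1{\pi^2}\int_0^\pi u\sin(ux)e^{2\Lambda u^2}du\int_\pi^\infty\frac{\sin ux}{u}e^{-2\Lambda u^2}du .
\]
The process $\cP_0$ is the GOE process, and $\cP_\Lambda$ tends to the GUE process as $\Lambda\to\infty$.

We say that random matrices with eigenvalues $\lambda_i$ \emph{have the statistics $\cP_\Lambda$ at $E$} if the following holds for every $0<\epsilon<1$. With $U$ independent and uniform on $[-n^\epsilon,n^\epsilon]$, the process of points $n\varrho(E)(\lambda_i-E)-U$ converges in law to $\cP_\Lambda$ in the vague topology, and the mean number of points in a bounded interval converges to its length.

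\begin{theorem}\label{t:main}
In each of the models {\rm(I)--(III)}, let $t=t_n>0$ satisfy $n\alpha^2\to\tau\in[0,\infty)$. Then $\rho(t)/\theta$ has the statistics $\cP_{\Lambda(E)}$ at every $E\in(E_-,E_+)$, where
\begin{equation}\label{e:Lambda}
\Lambda(E)=2\tau E\varrho(E)^2=\tau\,\frac{(E_+-E)(E-E_-)}{2\pi^2E}.
\end{equation}
\end{theorem}

This determines the main observable of~\cite{CMTT}. Let $\tilde r_i$ be the ratio of the smaller to the larger spacing adjacent to the eigenvalue $\lambda_i$ of $\rho(t)/\theta$, and let $\bar r(\Lambda)$ be the mean of this ratio per point of $\cP_\Lambda$. For a closed interval $\mathcal I\subset(E_-,E_+)$,
\begin{equation}
\frac1n\,\E\sum_{\lambda_i\in\mathcal I}\tilde r_i\longrightarrow\int_{\mathcal I}\bar r(\Lambda(E))\varrho(E)\,dE .
\end{equation}
Indeed, the sum of the $\tilde r_i$ over a unit interval is continuous at $\cP_\Lambda$-almost every configuration. It is dominated by the number of points, which is uniformly integrable because its mean converges. One then integrates over $E$, the estimates below being uniform on $\mathcal I$.

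In model (I) with $n=N$, equation~\eqref{e:Lambda} reads $\Lambda=(1-E/4)(Nt/2\pi)^2$. The heuristic of~\cite{CMTT} corresponds to $(Nt/2\pi)^2$, so it gives the correct scale but misses the factor $1-E/4$. In model (II) with $n=N$, the band contains all but $o(N)$ levels and
\[
\Lambda=\frac{k(4-E)}{30\pi^2}\,(h\sqrt N\,t)^2 .
\]
The variable $h\sqrt Nt$ was found numerically in~\cite{CMTT} for $k=1$. The crossover persists for every $k$, although there are only $L\sim(k!N)^{1/k}$ random fields. Hence the lower bound conjectured there does not hold for general real initial states. The simulations of the chain in~\cite{CMTT} used Gaussian initial states, which we do not treat.

\subsection{Short-time form of the states}

At short times the three models have a common structure. Let $(x_j,y_j)$, $j\le L$, be independent real pairs with a fixed centered sub-Gaussian law and identity covariance. We allow $y_j$ to be a function of $x_j$. For $\cA\subset\{1,\dots,L\}$ put $\chi_\cA=\prod_{j\in\cA}x_j$, and define two vectors indexed by the sets of size $k$:
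\[
\chi=(\chi_\cA),\qquad \upsilon=\Big(k^{-1/2}\sum_{j\in\cA}y_j\chi_{\cA\setminus\{j\}}\Big).
\]
We call a random vector \emph{nearly real of degree $k$} if it has the form
\begin{equation}\label{e:form}
\psi=(T\oplus1\oplus1)f,\qquad f=\big(g\oplus P(\chi+i\alpha\upsilon)\oplus0\big)+r ,
\end{equation}
where the third summand has any finite dimension, $\alpha\in\mathbb R$, $T$ and $P$ are deterministic, and for some fixed $\delta>0$:
\begin{itemize}
\item[(A1)] $T$ is a real invertible $p\times p$ matrix with $\|T^{-1}\|\le C$, and $P$ is a real orthogonal projection. Both $p$ and the corank of $P$ are at most $n^{1-\delta}$.
\item[(A2)] The entries of $g\in\mathbb R^p$ are polynomials in $x$ of degree at most $k$, and $\xi=g\oplus P\chi$ satisfies $\E\,\xi\xi^T=1$ on $\mathbb R^p\oplus\Ran P$.
\item[(A3)] For every $d$, the $L^d$ norms of $n^{-1/2}|r|$, $|\Im r|$ and $u^*r$ are at most $C_dn^{-\delta}$, uniformly in deterministic unit vectors $u$.
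\end{itemize}
No upper bound on $T$ is required, and $r$ may depend on everything else.

\begin{theorem}\label{t:gram}
Let $\psi_1,\dots,\psi_n$ be independent copies of a nearly real vector of degree $k$, with $\binom Lk/n\to\gamma\in(0,\infty)$ and $n\alpha^2\to\tau\in[0,\infty)$. Then $K=(\psi_l^*\psi_{l'}/n)_{l,l'\le n}$ has the statistics $\cP_{\Lambda(E)}$ at every $E\in(E_-,E_+)$.
\end{theorem}

The matrices $K$ and $n^{-1}\sum_l\psi_l\psi_l^*$ have the same nonzero eigenvalues. To prove Theorem~\ref{t:main} it therefore suffices to show that $\theta^{-1/2}e^{-iHt}\Psi_0$ is nearly real, up to a random phase and a deterministic unitary.

\begin{proof}[Proof of Theorem~\ref{t:main} for model {\rm(I)}]
By orthogonal invariance, take $\Psi_0$ to be the first basis vector. Write the first column of $H$ as $(H_{00},x/\sqrt2)$ and let $H'$ be the complementary minor. Given $x$, the vector $H'x$ is Gaussian with covariance $(|x|^2+xx^T)/2$. Thus $H'x=\sqrt{N/2}\,y+O(\sqrt N)$, where $x,y$ are independent standard Gaussian vectors and the norm of the error is bounded in every $L^d$. Since $t=O(1/N)$, Taylor's formula gives
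\[
(1\oplus i)\frac{\sqrt2}{t}e^{-iHt}\Psi_0=\frac{\sqrt2}{t}\big(1+O(N^{-1/2})\big)\oplus\Big(x-it\sqrt{N/8}\,y+O(N^{-1/2})\Big).
\]
This is~\eqref{e:form} with $k=1$, $L=N-1$, $g=1$, $P=1$ and $T=\sqrt2/t$.
\end{proof}

\section{Spectral statistics of nearly real vectors}\label{s:stat}

This section proves Theorem~\ref{t:gram}. The scheme of a local law followed by a small Gaussian component is that of~\cite{EY}.

An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-d})$ for every $d$. We write $Y\prec Y'$ if $|Y|\le n^\epsilon Y'$ w.o.p.\ for every $\epsilon>0$. For positive matrices this refers to the order of quadratic forms. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$, and $\av Z=n^{-1}\tr Z$. Positive constants $c,C$ may change from line to line. We assume $\delta\le1/(2k)$ and set
\[
\nu=n^{-\delta/2},\qquad\eta_0=\nu^{c_0},
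\]
with $c_0>0$ a sufficiently small absolute constant. The quantities $\gamma,\tau,\varrho,\Lambda$ are now evaluated at finite $n$. All estimates are uniform for $E$ in compact subsets of $(E_-,E_+)$. The Marchenko--Pastur Stieltjes transform $m(z)$ solves
\begin{equation}\label{e:MP}
zm^2+(z+1-\gamma)m+1=0,\qquad \Im m(E+i0)=\pi\varrho(E).
\end{equation}

We first remove the large matrix $T$. Let $F$, $\Xi$, $B$, $X$, $Y$ be the matrices whose columns are $n^{-1/2}$ times $f_l$, $\xi_l$, $g_l$, $P\chi_l$, $P\upsilon_l$, respectively. Let $F_-$ consist of the first $p$ rows of $F$ and $F_+$ of the others, and put $D=(T^TT)^{-1}$. On $\mathbb C^n\oplus\mathbb C^p$ define
\begin{equation}\label{e:lin}
\cH=\begin{pmatrix}F_+^*F_+&F_-^*\\F_-&E-D\end{pmatrix}=S+iA,\qquad
\cH_0=\begin{pmatrix}X^TX&B^T\\B&E-D\end{pmatrix},
\end{equation}
with $S$ and $A$ real. We will see that $K$ and $\cH$ have almost the same levels near $E$. We write $v=v_+\oplus v_-$, denote by $\Pi$ the projection on $\mathbb C^p$, and pad smaller matrices with zeros.

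Hypercontractivity gives $\|Z\|_{L^d}\le Cd^C\|Z\|_{L^2}$ for polynomials $Z$ of bounded degree in the $(x_j,y_j)$. Hence
\begin{equation}\label{e:tail}
\mathbb P(|Z|>n^\epsilon\|Z\|_{L^2})\le\exp(-n^{c\epsilon}).
\end{equation}
Truncation and the matrix Chernoff inequality in its intrinsic dimension form~\cite[chapter 7]{Tropp} give $\|\Xi\|+\|Y\|\prec1$ and $\|n^{-1/2}(r_l)_l\|\prec\nu$. Consequently
\begin{equation}\label{e:norms}
\|\cH-\cH_0\|\prec\nu,\qquad\|A-A_0\|_2\prec\nu,\qquad A_0=\alpha(X^TY-Y^TX),\qquad\|A_0\|\prec n^{-1/2}.
\end{equation}
For the second bound, (A3) and independence show that the entries of $A-A_0$ in the first block are $O_\prec(n^{-1-\delta})$. The other blocks contain only components of the vectors $n^{-1/2}\Im r_l$.

\subsection{Polynomials in the disorder}

For $u=(u_\cA)_{|\cA|=k}$, let $\sigma(u)$ be the largest of $\max|u_\cA|$ and the operator norms of the matrices $(u_{\cB\cup\cC})_{|\cB|=d,|\cC|=k-d}$, $0<d<k$. Entries with overlapping sets are zero. The next lemma is a form of de Jong's central limit theorem~\cite{dJ,NPR}, which we prove in the version needed.

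\begin{lemma}\label{l:poly}
{\rm(a)} For $\zeta=\chi\oplus\upsilon$, we have $\|\zeta^TZ\zeta-\tr Z\|_{L^2}\le CnL^{-1/2}\|Z\|$.

{\rm(b)} If $Z=\sum_ac_au_a\tilde u_a^T$ with $|u_a|,|\tilde u_a|\le1$ and $\sigma(u_a)\le\sigma$, then
\[\|\chi^TZ\chi-\tr Z\|_{L^2}\le C\|Z\|_2+C\sigma\textstyle\sum_a|c_a|.\]

{\rm(c)} Let $u_1,\dots,u_d$ be real, with $|u_a|\le1$ and $\sigma(u_a)\le\sigma$, and put $o_a=u_a^T\chi$. Let $\hat o$ be a centered Gaussian vector with $|\E\hat o_a\hat o_b-u_a^Tu_b|\le\sigma$. If the second and third partial derivatives of $\varphi$ are bounded by one, then $|\E\varphi(o)-\E\varphi(\hat o)|\le Cd^3\sigma$.
\end{lemma}

\begin{proof}
(a) Resampling site $j$ changes only the coordinates with $\cA\ni j$, by a vector whose squared norm is $O(n/L)$ in every $L^d$. Each coordinate involves $k$ sites. The Efron--Stein inequality therefore bounds the variance by $C\|Z\|^2\big(n\cdot n/L+L(n/L)^2\big)$.

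(b) Writing $x_j^2=1+(x_j^2-1)$, we find
\begin{equation}\label{e:prod}
(u^T\chi)(\tilde u^T\chi)=\sum_{\cB,\cB',\cD}\Big(\sum_\cC u_{\cB\cup\cD\cup\cC}\,\tilde u_{\cB'\cup\cD\cup\cC}\Big)\chi_{\cB\cup\cB'}\prod_{j\in\cD}(x_j^2-1),
\end{equation}
where the sets are disjoint and $|\cB|=|\cB'|=k-|\cC|-|\cD|$. Terms with different $\cB\cup\cB'\cup\cD$ are orthogonal, and each union occurs boundedly often. The term with $|\cC|=k$ is $u^T\tilde u$. After summing over $a$, the terms with $|\cB|=k$ have norm $O(\|Z\|_2)$. In the remaining terms fix $\cD$ and $|\cB|$. The bracket is then a product of two matrices, of which the first has operator norm at most $\sigma(u)$. The squared Hilbert--Schmidt norms of the second sum over $\cD$ to $O(|\tilde u|^2)$. These terms thus have norm $O(\sigma(u)|\tilde u|)$.

(c) Let $\partial_j=\partial/\partial x_j$. We have $ko_a=\sum_jx_j\partial_jo_a$, where $\partial_jo_a$ is independent of $x_j$, $\|\partial_jo_a\|_{L^2}\le\sigma$ and $\sum_j\|\partial_jo_a\|_{L^2}^2\le k$. The sum $\sum_j\partial_jo_a\partial_jo_b$ has the expansion~\eqref{e:prod} with an extra factor $|\cC|$, so it equals $ku_a^Tu_b+O_{L^2}(\sigma)$. Taylor expansion in each $x_j$ now gives
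\[\E\,o_a\phi(o)=\sum_bu_a^Tu_b\,\E\,\phi_b(o)+O(d^2\sigma)\]
whenever the first derivatives $\phi_b$ and the second derivatives of $\phi$ are bounded by one. Apply this to the $\beta$-derivative of $\E\varphi(o\cos\beta+\hat o\sin\beta)$, with $\hat o$ independent of $o$.
\end{proof}

\subsection{Vectors in a spectral window}

The following lemma holds for all vectors in a window at once, much as in Dvoretzky's theorem. It is therefore inherited by every smaller window.

\begin{lemma}\label{l:window}
W.o.p., every $v$ with $|(\cH_0-E)v|\le2\eta_0|v|$ satisfies $\sigma(Xv_+)+|v_-|\le n^{-c}|v|$. The same holds if one sample is removed.
\end{lemma}

\begin{proof}
Removing a sample changes nothing below. Since $\cH_0$ is real, it suffices to consider real $v$ with $|v|\le1$ and $|(\cH_0-E)v|\le2\eta_0$. Put $u=v_-\oplus Xv_+$ and $V=E(1-D)\oplus0$. Then $|u|\prec1$, and the two rows of~\eqref{e:lin} give
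\[
\Xi^Tu=Ev_++O(\eta_0),\qquad(\Xi\Xi^T+V-E)u=O_\prec(\eta_0).
\]
For a set $I$ of samples let $\cG_I(z)=(n^{-1}\sum_{l\notin I}\xi_l\xi_l^T+V-z)^{-1}$, and let $v_I$ be the restriction of $v_+$ to $I$. It follows that
\begin{equation}\label{e:resid}
\cG_I(z)^{-1}u=-E\,\Xi v_I+O_\prec(\eta_0+|z-E|).
\end{equation}

\emph{Claim.} There is $c_1>0$ with the following property. Let $\eta_0\le\eta=o(1)$, let $|I|$ and $d\ge1$ be at most $n\eta_0^{20}$, and let $w$ be a real unit vector depending only on the samples in $I$. Except with probability $\exp(-n\eta_0^{11})+\exp(-dn^{c_1})$, there are a set $I'$ disjoint from $I$ and a point $z$ such that
\begin{equation}\label{e:claim}
|I'|<d,\qquad|z-E-i\eta|\le\eta/2,\qquad c/\eta\le|\cG_{I\cup I'}(z)w|^2\le C/\eta .
\end{equation}

We use a discrete version of the method of characteristics (see, for example,~\cite{HL}). Put $z_*=E+i\eta$ and $z_0=z_*(1+m(z_*))$. Then $\Im z_0\ge c$, and~\eqref{e:MP} gives $z_*-z_0=(1-\gamma/z_0)^{-1}$. Start from $\cG=(V-z_0)^{-1}$, for which $q=\av\cG$ equals $-\gamma/z_0+O(\nu)$. For each $l\notin I$ in turn, first increase $z$ by $1/(n(1+q))$. Then add $\xi_l\xi_l^T/n$ to $\cG^{-1}$, provided that
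\[
|\xi_l^T\cG\xi_l/n-q|\le\eta_0^6,\qquad|\xi_l^T\cG Z\cG\xi_l|\le\eta_0^{-3}\quad\text{for }Z=1/n\text{ and }Z=ww^T.
\]
Otherwise put $l$ in $I'$. Stop if either of the two traces $\tr Z\cG$ has moved by $\eta_0^2$ from its initial value.

Until then, $z$ follows the segment from $z_0$ to $z_*$ within $O(\eta_0^2)$, so $\|\cG\|\le2/\eta_0$. By Lemma~\ref{l:poly}(a), $\E|g|^2\le n\nu^2$ and~\eqref{e:tail}, each sample is rejected with conditional probability at most $\exp(-n^{2c_1})$. This bounds the probability of $d$ rejections. Up to $O(\eta_0^3/n)$, an accepted step changes $\tr Z\cG$ by
\[
\frac{\tr\cG Z\cG-\xi_l^T\cG Z\cG\xi_l}{n(1+q)} .
\]
By (A2), the increments are thus $O(\eta_0^{-3}/n)$ with conditional mean $O(\eta_0^3/n)$. Azuma's inequality bounds the probability of stopping by $C\exp(-cn\eta_0^{10})$. If we do not stop, $\Im w^T\cG w$ remains of order one. The identity $\Im w^T\cG w=\Im z\,|\cG w|^2$ proves the claim.

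Next let $\phi(d)$ be the supremum of $|v_I|$ over our vectors $v$ and all $|I|<d$, so that $\phi(1)=0$. Suppose $\phi(d)\prec\eta$, where $\eta\ge\eta_0$ is a negative power of $n$, and let $d'\le\min(dn^{c_1/2},n\eta_0^{20})$. Apply the claim to all $|I|<d'$ and all $w$ in a $1/n$-net of the unit sphere of the span of $(\xi_l)_{l\in I}$. There are at most $(Cn^2)^{d'}$ choices, so all succeed w.o.p. By~\eqref{e:resid} and $|v_{I'}|\prec\eta$, we have $|\cG_{I\cup I'}\Xi v_I|\prec1$. The lower bound in~\eqref{e:claim}, in the direction of $\Xi v_I$, gives $|\Xi v_I|\prec\eta^{1/2}$. Hence
\[E|v_I|^2=u^T\Xi v_I+O(\eta_0)\prec\eta^{1/2},\]
that is, $\phi(d')\prec\eta^{1/4}$. After boundedly many such steps, $\phi(d)\prec\eta$ holds with $d=\lfloor n\eta_0^{20}\rfloor$ and $\eta=n^{-c}$.

Finally, $\sigma(Xv_+)+|v_-|\le C\max_w|w^Tu|$, where $w$ ranges over a deterministic set of at most $\exp(Cn\nu^2)$ unit vectors. This set comes from the coordinate vectors, a net of the sphere in $\mathbb R^p$, and nets for the two sides of each matrix in the definition of $\sigma$, which have dimension $O(L^{k-1})$. Apply the claim to these $w$ with $I=\emptyset$. By~\eqref{e:resid} and~\eqref{e:claim},
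$|w^Tu|\le|\cG_{I'}w|\,|\cG_{I'}^{-1}u|\prec\eta^{1/2}$.
\end{proof}

\subsection{Level density}

Let $W$ be an independent GOE matrix of size $n+p$ with off-diagonal variance $1/n$. Let $M$ be either $\cH+\sqrt sW$ or $S+\sqrt sW$, with $0\le s\le n^{-1/2}$. Put $G=(M-z)^{-1}$ and let $Q$ be the spectral projection of $M$ on $[E-\eta_0,E+\eta_0]$. Since $\|M-\cH_0\|\prec\nu$, Lemma~\ref{l:window} applies to $\Ran Q$. In particular $\|\Pi Q\|\prec n^{-c}$.

Fix $l\le n$. A prime marks objects built from the minor without row and column $l$. We denote by $\mathbf b$ that column without its diagonal entry, and by $\E_l$ the expectation over sample $l$ and column $l$ of $W$.

\begin{lemma}\label{l:cav}
Let $Z$ be independent of sample $l$ and of column $l$ of $W$, and put $\Delta=\mathbf b^*Z\mathbf b-\av{M'Z}$. Then
\[|\mathbf b^*Z\mathbf b|\prec\|Z\|_1/n,\qquad|\Delta|\prec\nu\|Z\|.\]
If $Z=Q'ZQ'$, then also
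\[|\Delta|\prec\|Z\|_2/n+n^{-1-c}\|Z\|_1,\qquad|\E_l\Delta|\prec n^{-1-c}\|Z\|_1 .\]
\end{lemma}

\begin{proof}
For a unit vector $v$ with the same independence, (A2) and (A3) give
\[\sqrt n\,v^*\mathbf b=(X'v_+)^*\chi_l+O_\prec(\nu+|v_-|).\]
The singular value decomposition of $Z$ yields the first bound. The second follows from Lemma~\ref{l:poly}(a), since $|\mathbf b-n^{-1/2}X'^T\chi_l|\prec\nu$ and $\|M'-X'^TX'\|_1\prec n\nu$. If $v\in\Ran Q'$, Lemma~\ref{l:window} gives
\begin{equation}\label{e:overlap}
\sqrt n\,v^*\mathbf b=(X'v_+)^*\chi_l+O_\prec(n^{-c}),\quad\sigma(X'v_+)\prec n^{-c},\quad X'^TX'v_+=Ev+O_\prec(n^{-c}).
\end{equation}
Use this for the singular vectors of $Z$ and apply Lemma~\ref{l:poly}(b).
\end{proof}

For arbitrary fixed $\epsilon>0$, let $\Omega$ be the set of $z$ with $|\Re z-E|\le\eta_0/2$ and height $\eta=|\Im z|\in[n^{-1+\epsilon},1]$. Put $\varepsilon_\eta=n^{-c}+(n\eta)^{-1/2}$. Since $\|M\|\prec1$, the spectral theorem gives
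\begin{equation}\label{e:dyadic}
1\prec|G(z)|\prec\sum_{j\ge0:\,2^j\eta\le1}\Im G(\Re z+i2^j\eta).
\end{equation}

\begin{proposition}\label{p:local}
For $z\in\Omega$ and $l\le n$, we have $|\av G-m|+|G_{ll}-m|\prec\varepsilon_\eta$ and $|G'|\prec|G|$.
\end{proposition}

\begin{proof}
Take $\Im z>0$ and put $\Gamma=1+\av{|G|}$. Apply Lemma~\ref{l:cav} to $Q'G'$ and to $(1-Q')G'$, the latter having norm at most $2/\eta_0$. Schur's formula, interlacing and $M_{ll}=\gamma+O_\prec(\nu)$ give
\[1/G_{ll}=\gamma-1-z-z\av G+O_\prec(\Gamma\varepsilon_\eta).\]
Multiply by $G_{ll}$ and average over $l$, using $|\av{\Pi G}|\prec n^{-c}\Gamma$. Then $\av G$ solves~\eqref{e:MP} up to $O_\prec(\Gamma^2\varepsilon_\eta)$. The second root $1/(zm)$ has imaginary part at most $-c$, so $|\av G-m|\prec\Gamma^2\varepsilon_\eta$. Dividing $\eta$ by $n^{\epsilon'}$ increases $\Gamma$ by at most that factor. For small $\epsilon'$ the error is then still $o(1)$, and~\eqref{e:dyadic} restores $\Gamma\prec1$. Induction from $\eta=1$ proves the first assertion.

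Now $|G|_{ll}\prec1$ and $|G_{ll}|\ge c$. The identity $G'=G-Ge_le_l^TG/G_{ll}$ and Cauchy--Schwarz give $\eta|G'u|^2\prec u^*|G|u$ for all $u$ simultaneously. Thus $\Im G'\prec|G|$. The upper bound~\eqref{e:dyadic} for the minor finishes the proof, because $|G|$ decreases with the height.
\end{proof}

In particular, the number of levels in an interval near $E$ of length $n^{-1+\epsilon}$ is given by $\varrho$, with a polynomially small relative error. By monotonicity, $\av{|G|}+|G|_{ll}\prec1$ down to heights of order $1/n$.

\subsection{Conservation of the transition parameter}

In this subsection $M=S+\sqrt sW$ is real. Traces of alternating products of resolvents and observables are a standard tool for eigenvector overlaps~\cite{CES}. Here the observable $A$ depends on the same variables as $M$.

\begin{proposition}\label{p:cons}
Let $z,\tilde z\in\Omega$ have imaginary part $\eta\in(0,\eta_0^3]$ and real parts within $\eta_0/4$ of $E$. With $G=G(z)$ and $\tilde G=G(\tilde z)$,
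\begin{gather*}
\big\||G|^{1/2}A|\tilde G|^{1/2}\big\|_2\prec1,\qquad\E\big\||G|^{1/2}A|G|^{1/2}\big\|^4\prec\varepsilon_\eta,\\
\E\big|\tr(\Im G\,A\,\Im\tilde G\,A^T)-\pi^2\Lambda\big|^2\prec\varepsilon_\eta .
\end{gather*}
\end{proposition}

\begin{proof}
Consider traces $\cT=\tr G_1A\cdots G_dA$ with $d\in\{2,4\}$ and $G_a=G(z_a)$. The points $z_a\in\Omega$ lie on the vertical lines through $z$ and $\tilde z$, in either half-plane, at heights at least $\eta$. Define
\[\Theta^2=1+\sum\tr(\Im G_1A\Im G_2A^T),\]
where the sum is over pairs of such points with imaginary parts $2^j\eta$. By~\eqref{e:dyadic}, we have $\||G_a|^{1/2}A|G_b|^{1/2}\|_2\prec\Theta$ for all the points considered. By Proposition~\ref{p:local} the same holds for the minors.

\emph{Step 1: removing a sample.} Suppose that all heights are at least $\eta'$, where $\eta\le\eta'\le\eta_0^3$. We have
\begin{equation}\label{e:rankone}
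G_a=G_a'+(G_a)_{ll}w_aw_a^T,\qquad w_a=e_l-G_a'\mathbf b .
\end{equation}
Substitution in $\cT$ produces products of \emph{chains} $w_a^TAG'_{a+1}A\cdots G'_{b-1}Aw_b$. Put $\beta_l=\max_a\big||G_a'|^{1/2}Ae_l\big|$. Since $|G_a'|\prec|G_a|$ and $1\prec|G_a|$, we have $\sum_l\beta_l^2\prec\Theta^2$. Lemma~\ref{l:cav} gives
\[\big||G_a'|^{1/2}Aw_b\big|\prec\beta_l+\Theta(n\eta')^{-1/2}.\]
A chain with $j\ge2$ factors $A$ is therefore $O_\prec\big(\Theta^{j-2}\beta_l^2+\Theta^j/(n\eta')\big)$.

A chain with one factor equals $\mathbf b^TZ\mathbf b+O_\prec(\beta_l)$, where $Z=G_a'A'G_b'$ satisfies
\[
\|Z\|_2\prec\Theta/\eta',\qquad\|Z\|_1\prec\Theta\sqrt{n/\eta'},\qquad\|Z-Q'ZQ'\|_1\prec\Theta\sqrt{n/\eta_0}.
\]
Moreover $\tr M'Q'ZQ'=0$, because $A'$ is antisymmetric and functions of $M'$ are symmetric. Lemma~\ref{l:cav} now shows that every chain, with any number $j\ge1$ of factors, is
\begin{equation}\label{e:chainbd}
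O_\prec\big(\Theta^{j-1}\beta_l+\varepsilon_{\eta'}\Theta^j(n\eta')^{-1/2}\big).
\end{equation}
These bounds, and Cauchy's estimate in $z_1$, give
\begin{equation}\label{e:minor}
|\cT-\cT'|+\eta'|\partial_{z_1}(\cT-\cT')|\prec\Theta^{d-2}\beta_l^2+\Theta^d/(n\eta').
\end{equation}

\emph{Step 2: the derivative.} Let $\cF$ be a product of such traces, and let $d'$ be the number of factors $A$ in $\cF\cT$. Suppose that $z_1$ has the smallest height $\eta'\le\eta_0^3$ among all their arguments. We claim that
\begin{equation}\label{e:deriv}
|\E\,\cF\,\partial_{z_1}\cT|\prec\varepsilon_{\eta'}\,\E\Theta^{d'}/\eta' .
\end{equation}
The derivative $\partial_{z_1}\cT$ is the trace of $G_1AG_2\cdots G_dAG_1$. Its last $p$ diagonal entries contribute $O_\prec(\varepsilon_{\eta'}\Theta^d/\eta')$, since $\|\Pi|G_1|^{1/2}\|^2\prec n^{-c}/\eta'$. In entry $l\le n$ substitute~\eqref{e:rankone}. By~\eqref{e:chainbd}, the products of two or more chains sum over $l$ to the same error. In the single long chain we may drop $e_l$ from $w_1$, at a total cost $O_\prec(\Theta^d/\sqrt{\eta'})$. What remains of entry $l$ is
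\[(G_1)_{ll}^2\,\mathbf b^TZ\mathbf b,\qquad Z=G_1'A'G_2'\cdots G_d'A'G_1'.\]
Here $\|Z\|_1\prec\Theta^d/\eta'$, $\|Z-Q'ZQ'\|_1\prec\eta_0\Theta^d/\eta'$ and $\tr Z=\partial_{z_1}\cT'$. Replace $(G_1)_{ll}$ by $m(z_1)$ and $\cF$ by $\cF'$, using Proposition~\ref{p:local} and~\eqref{e:minor}. Take $\E_l$ by Lemma~\ref{l:cav}, remove the primes by~\eqref{e:minor}, and sum over $l$. The result is
\[
\E\,\cF\,\partial_{z_1}\cT=Em(z_1)^2\,\E\,\cF\,\partial_{z_1}\cT+O_\prec(\varepsilon_{\eta'}\E\Theta^{d'}/\eta').
\]
Since $|\Im m|\ge c$, we have $|1-Em^2|\ge c$, and~\eqref{e:deriv} follows.

\emph{Step 3: heights at least $\eta_0^3$.} Here~\eqref{e:norms} gives $\cT\prec n^{-c}$ for $d=4$. For $d=2$, writing $m_a=m(z_a)$, we have
\begin{equation}\label{e:global}
\tr G_1AG_2A^T=\tau\big[m_1(1+z_2m_2)+m_2(1+z_1m_1)\big]+O_\prec(n^{-c}).
\end{equation}
To see this, use~\eqref{e:norms} and $p\le n\nu^2$ to replace $A$ by $A_0$ and $M$ by $X^TX$. Next replace the vectors $\zeta_l$ one at a time by standard Gaussian vectors. By~\eqref{e:rankone}, $\alpha^{-2}(\cT-\cT')$ is a polynomial in the $(G_a)_{ll}$ and in forms $\zeta_l^TZ\zeta_l/n$ with $\|Z\|\prec\eta_0^{-C}$. The quantity $z_a+1/(G_a)_{ll}$ is also such a form. By Lemma~\ref{l:poly}(a) and its Gaussian analogue, each replacement costs $O_\prec(\alpha^2\nu\eta_0^{-C})$. Now $Y$ is Gaussian and independent of $X$, and the trace concentrates around its mean over $Y$. That mean is given by $\E_YYG_aY^T=\av{G_a}P$ and $\av{X^TXG_a}=1+z_a\av{G_a}$, while the two cross terms contribute $O_\prec(\alpha^2\eta_0^{-C})$. This proves~\eqref{e:global}. Taking imaginary parts of both resolvents at height $\eta_0^3$ gives $2\tau E\pi^2\varrho^2=\pi^2\Lambda$, up to $O_\prec(n^{-c})$.

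\emph{Step 4: integration.} In a product of traces replace each height $\eta_a$ by $\max(\eta_a,\eta')$, and let $\eta'$ increase from $\eta$ to $\eta_0^3$. By~\eqref{e:deriv}, the expectation changes by $O_\prec(\varepsilon_\eta\E\Theta^{d'})$. For even $d'$, the quantity $\Theta^{d'}$ is a combination of polylogarithmically many such products. Step 3 then gives $\E\Theta^{d'}\prec1+\varepsilon_\eta\E\Theta^{d'}$, so $\E\Theta^{d'}\prec1$ and $\Theta\prec1$. This is the first assertion. The second follows from the same comparison for $\tr(\Im G_1A\Im G_2A^T)^2$, together with~\eqref{e:dyadic}. The third follows from the comparison for the first two moments of the trace.
\end{proof}

\subsection{Adding a real Gaussian component}

Now let $M=\cH+\sqrt sW$ and $\kappa=(E+1-\gamma)/(2E)$.

\begin{proposition}\label{p:add}
Let $|E'-E|\le n^{-1/2}$ and $z_a=E'+\kappa s+\hat z_a/n$, for finitely many fixed nonreal $\hat z_a$. Let $\Phi$ be a fixed smooth compactly supported function of the $\Im\av{G(z_a)}$. Then $|\frac{d}{ds}\E\Phi|\prec n^{1-c}$ for $0\le s\le n^{-1/2}$, with $c$ independent of $\Phi$ and of the $\hat z_a$.
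\end{proposition}

\begin{proof}
Include the conjugates in the list of points. Let $\Phi_a$ denote the derivative with respect to $\av{G_a}$, and put $\hat G_a=G_a^2+(G_a^2)^T$. Let $z$ have height of order $1/n$ and lie within $O(1/n)$ of the $z_a$. We first show that
\begin{equation}\label{e:rooted}
\E\Big[\Big(1+(E+1-\gamma+E\av G)G_{ll}+\frac En(G^TG)_{ll}\Big)\Phi+\frac E{n^2}\sum_a\Phi_a(\hat G_aG)_{ll}\Big]=O(n^{-c}).
\end{equation}
Keep $M'$, but replace $M_{ll}$ by $\gamma-1$ and $\mathbf b$ by a real Gaussian vector of covariance $E/n$. For this modified matrix,~\eqref{e:rooted} follows by Gaussian integration by parts in the identity $1+(z+1-\gamma)G_{ll}=\sum_j\mathbf b_jG_{jl}$. The bound $|G_{ll}|\prec1$ holds for it too. Indeed, $\Im(-1/G_{ll})\ge c$ at height $n^{-1+\epsilon}$ by Schur's formula, and $\eta^{-1}\Im(-1/G_{ll})$ decreases with $\eta$.

To compare the two matrices, let $(\lambda_i,v_i)$ be the eigenpairs of $M'$ and put $o_i=\sqrt n\,v_i^*\mathbf b$. Let $I$ index the eigenvalues within $R/n$ of $z$, where $R$ is a small power of $n$, so that $|I|\prec R$. By Lemma~\ref{l:cav} or Gaussian concentration, both matrices satisfy
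\begin{align*}
\frac1{G_{ll}}&=\gamma-1-z-\frac1n\sum_{i\in I}\frac{|o_i|^2}{\lambda_i-z}-\frac En\sum_{i\notin I}\frac1{\lambda_i-z}+O_\prec(R^{-1/2}),\\
\frac{Ge_l}{\sqrt n\,G_{ll}}&=-\sum_{i\in I}\frac{o_iv_i}{n(\lambda_i-z)}+O_\prec(R^{-1/2}).
\end{align*}
The same holds at $\bar z$ and at the $z_a$. Also $G=G'+Ge_le_l^TG/G_{ll}$ and $\|G'\|\le Cn$. Up to $O_\prec(R^{-1/2})$, the integrand of~\eqref{e:rooted} is thus the same function of $M'$ and $(o_i)_{i\in I}$ for both matrices. Since $|o_i|+|G_{ll}|\prec1$, we may cut this function off smoothly so that its derivatives up to third order are $O(R^C)$. Apply Lemma~\ref{l:poly}(c) to the real and imaginary parts of the $o_i$, using~\eqref{e:overlap}. The two expectations differ by $O_\prec(R^{-1/2}+R^Cn^{-c})$. A sufficiently small power $R$ proves~\eqref{e:rooted}.

Average over $l\le n$. The last $p$ diagonal entries are negligible because $\|\Pi Q\|\prec n^{-c}$. We obtain the loop equation
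\[
\E\Big[\Big(\frac1{2E}+\kappa\av G+\frac{\av G^2}2+\frac{\tr G^TG}{2n^2}\Big)\Phi+\frac1{2n^3}\sum_b\Phi_b\tr\hat G_bG\Big]=O(n^{-c}).
\]
Use it with $\Phi_a$ in place of $\Phi$, differentiate at $z=z_a$ by Cauchy's formula, and sum over $a$:
\[
\E\Big[\sum_a\Phi_a\Big((\kappa+\av{G_a})\av{G_a^2}+\frac{\tr G_a^TG_a^2}{n^2}\Big)+\frac1{2n^3}\sum_{a,b}\Phi_{ab}\tr\hat G_bG_a^2\Big]=O(n^{1-c}).
\]
By Gaussian integration by parts in $W$, the left side is exactly $\frac d{ds}\E\Phi$.
\end{proof}

\subsection{Local rotation invariance}

Fix $s=n^{-1+\epsilon_1}$ with $\epsilon_1>0$ small. Let $e_i$ be the increasing eigenvalues of $S+\sqrt sW$ and $v_i$ its real eigenvectors.

We use the following consequence of the rigidity and homogenization theorems of Landon, Sosoe and Yau~\cite[section 2.4 and Theorem 3.1]{LSY}; see also~\cite{LY}. Let $S$ be deterministic, of size $n'=n+p$ and of polynomially bounded norm. Assume that $c\le\Im\av{(S-z)^{-1}}\le C$ for $|\Re z-E|\le\eta_0/2$ and $n^{-1+\epsilon_1/2}\le\Im z\le10$. Let $\varrho_{\rm fc}$ and $\bar e_i$ be the density and the quantiles of the free convolution associated with $S+\sqrt sW$. For each $i_0$ with $|\bar e_{i_0}-E|\le\eta_0/4$, there is a coupling with a GOE matrix of size $n'$ such that
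\begin{equation}\label{e:dbm}
|e_{i_0}-\bar e_{i_0}|\prec n^{-1},\qquad|n'\varrho_{\rm fc}(\bar e_{i_0})(e_{i_0+j}-e_{i_0})-\omega_j|\prec n^{-c}\quad(|j|\le n^c).
\end{equation}
Here $c$ depends on $\epsilon_1$, and $\omega_j$ is the signed distance from the middle GOE level to its $j$th neighbor, in units of the mean spacing. Proposition~\ref{p:local} verifies the assumption w.o.p. Through the defining equation of the free convolution it also gives $n'\varrho_{\rm fc}=n\varrho(E)(1+O(n^{-c}))$.

\begin{proposition}\label{p:rot}
Let $U$ be independent and uniform on an interval of length comparable to $ns$ inside $[-\sqrt n,\sqrt n]$. Then the spectrum of $n\varrho(E)(\cH+\sqrt sW-E)-U$ converges in law to $\cP_\Lambda$.
\end{proposition}

\begin{proof}
Put $\lambda_i=n\varrho(E)(e_i-E)$ and $a_{ij}=n\varrho(E)v_i^TAv_j$. We must study $\operatorname{diag}(\lambda)+ia$ near $U$. Choose scales
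\[R_3=ns,\qquad R_2=R_3^{1/10},\qquad R_1=R_2^{c'},\qquad R_0=R_1^{1/20},\]
rounded to integers, with $c'>0$ sufficiently small. Pick $i_0$ uniformly among the indices with $|\lambda_i-U|\le R_0$. By the local law and rigidity, this choice is within $o(1)$ in total variation of the following one: $i_0$ is uniform on a set of order $R_3$ consecutive indices determined by $S$, and $U-\lambda_{i_0}$ is independent and uniform on $[-R_0,R_0]$. We use both descriptions. Let $J_1\subset J_2$ be the blocks of $R_1$ and $R_2$ consecutive indices centered at $i_0$. The statements below hold with probability $1-o(1)$.

\emph{Step 1: bounds on $a$.} Put $w_R=\operatorname{diag}(|\lambda_i-U|+R)$. In the first description $U$ is independent of the matrices. Proposition~\ref{p:cons} and Markov's inequality give
\begin{equation}\label{e:weights}
\|w_R^{-1/2}aw_R^{-1/2}\|_2\prec1,\qquad\|w_R^{-1/2}aw_R^{-1/2}\|\le R^{-1/10}\qquad(R=R_0,R_1,R_2).
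\end{equation}
For the restriction $\hat a$ of $a$ to $J_2$ we have
\begin{equation}\label{e:block}
\|\hat a\|\le R_2^{1-c},\qquad\|\hat a\|_2^2=\Lambda R_2^2+O(R_2^{2-c}).
\end{equation}
The first bound follows from~\eqref{e:weights}. For the second, integrate the last estimate of Proposition~\ref{p:cons} in both real parts over $[U-R_2/2,U+R_2/2]$, at unfolded height $R_2^{1/2}$. This gives $\sum_{i,j}\pi_i\pi_ja_{ij}^2=\Lambda R_2^2+O(R_2^{2-c})$, where $\pi_i$ is the Poisson smoothing of the indicator of that interval at $\lambda_i$. The local law gives
\[|\pi_i-1_{J_2}(i)|\le CR_2^{1-c}\sum_\pm\big(|\lambda_i-U\pm R_2/2|+R_2^{1/2}\big)^{-1}.\]
The first estimate of Proposition~\ref{p:cons} then allows us to replace $\pi_i$ by $1_{J_2}(i)$.

\emph{Step 2: rotation of the eigenvectors.} Given $\cH$ and all the $e_i$, the frame $(v_i)$, taken with random signs, has a density $\mathsf p\propto\exp(\frac n{2s}\sum_ie_iv_i^TSv_i)$ with respect to Haar measure. Let $\mu_i$ be the conditional mean of $v_i^TSv_i$, and let $\partial_{ij}$ generate rotations of the pair $v_i,v_j$. Integration by parts gives
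\begin{equation}\label{e:fisher}
\mathcal I_{ij}:=\int(\partial_{ij}\log\mathsf p)^2\,\mathsf p=-\int(\partial_{ij}^2\log\mathsf p)\,\mathsf p=\frac ns(e_i-e_j)(\mu_i-\mu_j).
\end{equation}
In particular $\mu_i$ increases with $i$. Let $\Delta\mu$ be its total increase over the union of all possible blocks $J_2$. Take smooth nonnegative bumps $\phi_\pm$ of width $s$, at distance of order $s$ to the right and left of the corresponding energies, and evaluate them at $S+\sqrt sW$. The conditional mean of
\[\Upsilon=\tr(S\phi_+)\tr\phi_--\tr(S\phi_-)\tr\phi_+\]
is $\sum_{i,j}\phi_-(e_i)\phi_+(e_j)(\mu_j-\mu_i)$. It is nonnegative, and w.o.p.\ it is at least $cR_3^2\Delta\mu$. On the other hand $\E\Upsilon\prec sR_3^2$. This is clear if the explicit factors $S$ are replaced by $S+\sqrt sW$. The difference is evaluated by Gaussian integration by parts, which produces a factor $s/n$. It is bounded using $\tr\phi_\pm\prec R_3$ and
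\[\sum_{i,j}\Big|\frac{\phi_\pm(e_i)-\phi_\pm(e_j)}{e_i-e_j}\Big|\prec nR_3,\]
where the diagonal terms are derivatives. Both bounds follow from the local law.

By Markov's inequality, $\Delta\mu\le R_2s$. The average of $\sum_{i,j\in J_2}\mathcal I_{ij}$ over $i_0$ telescopes, and is at most $CR_2^4\Delta\mu/(sR_3)=o(1)$. Apply the Poincar\'e inequality on $SO(R_2)$, whose constant is bounded, to $\sqrt{\mathsf p}$. Since $\mathsf p$ is invariant under sign changes, we conclude that rotating $(v_i)_{i\in J_2}$ by an independent Haar orthogonal matrix changes the joint law by $o(1)$ in total variation. We perform this rotation.

\emph{Step 3: the central block.} Obtain the $R_1$ central columns of the Haar matrix by orthonormalizing standard Gaussian vectors $g_i\in\mathbb R^{R_2}$. For $i,j\in J_1$ the new entries are $g_i^T\hat ag_j/R_2+O_\prec(R_1^CR_2^{-1/2})$. Given $(g_i)_{i<j}$, the vector $(g_i^T\hat ag_j/R_2)_{i<j}$ is Gaussian. By~\eqref{e:block}, its covariance is $\Lambda\delta_{ii'}+O_\prec(R_2^{-c})$. Proceeding column by column, we couple this block to an antisymmetric matrix $a^G$ with independent $N(0,\Lambda)$ entries, with entrywise error at most $R_1^{-1}$. The matrix $a^G$ is independent of the $\omega_j$ in~\eqref{e:dbm}. Define the $R_1\times R_1$ matrix
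\[\cM=\operatorname{diag}(\omega)+ia^G .\]

\emph{Step 4: the other levels.} Let $|x-\lambda_{i_0}|\le2R_0$. Let $Z(x)$ be the restriction of $\operatorname{diag}(\lambda)+ia-x$ to the complement of $J_1$, and let $\tilde a$ be the block of $a$ with rows outside and columns inside $J_1$. By~\eqref{e:weights}, $Z(x)$ is invertible and $\|w_{R_1}^{1/2}Z(x)^{-1}w_{R_1}^{1/2}\|\le C$. For $\Sigma(x)=-\tilde a^TZ(x)^{-1}\tilde a$, equation~\eqref{e:weights} then gives
\[\|\Sigma\|_1\prec R_1,\qquad\|\Sigma\|_2\prec R_1^{9/10},\qquad\|\partial_x\Sigma\|_1\prec1 .\]
Put $b=R_1^{-1}\tr\Sigma(\lambda_{i_0})$, so that $b\prec1$. The joint law is invariant under rotations of $(v_i)_{i\in J_1}$, and these conjugate $\Sigma$. Concentration of quadratic forms in Haar columns, with a grid in $x$, yields $\Sigma_{ij}(x)=b\delta_{ij}+O_\prec(R_1^{-1/10})$. Together with~\eqref{e:dbm} and Step 3, this shows that the Schur complement of $Z(x)$ is
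\begin{equation}\label{e:schur}
\cM+\lambda_{i_0}+b-x+\mathcal E(x),\qquad|\mathcal E_{ij}(x)|\le R_1^{-1/11}.
\end{equation}

Let $w$ be $w_{R_0}$ restricted to $J_1$. Since $\tr w^{-1}\prec1$, we have $\|w^{-1/2}\mathcal Ew^{-1/2}\|\prec R_1^{-1/11}$. Also $\|w^{-1/2}a^Gw^{-1/2}\|=o(1)$, so a Neumann series gives $\Im(\cM-iR)^{-1}\le Cw^{-1}$ for all $R\ge R_0$. Summing over dyadic $R$ gives $(|\cM|+R_0)^{-1}\prec w^{-1}$, that is, $w\prec|\cM|+R_0$. Hence
\[\pm\mathcal E(x)\le R_1^{-1/12}(|\cM|+R_0).\]
The number of eigenvalues of $\operatorname{diag}(\lambda)+ia$ below $x$ is the number of negative eigenvalues of~\eqref{e:schur}, plus a constant. By the min--max principle, the eigenvalues near $U$ therefore agree with those of $\cM+\lambda_{i_0}+b$ up to $O(R_0R_1^{-1/12})=o(1)$.

\emph{Step 5: identification.} We have reached the spectrum of $\cM$ seen from $U-\lambda_{i_0}-b$. As $b=o(R_0)$, this point may be replaced by an independent uniform point of $[-R_0,R_0]$. The resulting law depends only on $n'$, $\Lambda$, $R_0$ and $R_1$.

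The only properties of $(S,A)$ that we used are the local law for the density and Proposition~\ref{p:cons}. They also hold when $S$ is a GOE matrix of size $n'$, centered at $E$ with level density $n\varrho(E)$, and $A$ is an independent antisymmetric Gaussian matrix of variance $\Lambda/(n\varrho(E))^2$. The first is then the local semicircle law. The second is a Gaussian moment computation, because the $a_{ij}$, $i<j$, are independent $N(0,\Lambda)$ variables. For this pair, $S+\sqrt sW+iA$ is the Gaussian crossover ensemble. The common limit is therefore $\cP_\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gram}]
By subdividing the averaging window and using uniformity in $E$, we may assume that its exponent $\epsilon$ is small. Choose $\epsilon_1<\epsilon$ smaller than the constant in Proposition~\ref{p:add}. A further subdivision and Proposition~\ref{p:rot} give the convergence for $\cH+\sqrt sW-\kappa s$. By the local law, the averaged processes have mean density $1+o(1)$. They are thus tight, and distant points contribute little to $\Im\av G$. Their convergence is equivalent to that of the finite-dimensional distributions of their Poisson transforms $\Im\av G$. Proposition~\ref{p:add}, integrated over $[0,s]$, transfers the convergence to $\cH$.

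Finally, let $|x|\le Cn^{-1+\epsilon}$. In $\cH-E-x+x\Pi$, the Schur complement of the block $-D$ is $K-E-x$. The numbers of negative eigenvalues of these two matrices therefore differ by $p$. Since $\|\Pi Q\|\prec n^{-c}$, w.o.p.
\[\Pi\le n^{-c}+2|\cH-E|/\eta_0 .\]
By min--max, the eigenvalues of $K$ and $\cH$ in the window agree up to $O(n^{-1+\epsilon-c})=o(1/n)$.
\end{proof}

\section{Evolution under spin-1/2 Hamiltonians}\label{s:spin}

It remains to put models (II) and (III) in the form~\eqref{e:form}. Set
\[\bar h=h/\sqrt3,\qquad x_j=h_j/\bar h,\qquad y_j=\tfrac{\sqrt5}2(x_j^2-1).\]
These pairs are bounded and centered, with identity covariance. In model (II), and in model (III) with $\cos2\vartheta\ne0$, the hypothesis $n\alpha^2\to\tau$ implies
\begin{equation}\label{e:time}
t=O(n^{-1/2}).
\end{equation}
In model (III) with $\cos2\vartheta=0$, the parameter $\alpha$ vanishes identically and the hypothesis does not restrict $t$. \emph{In that case Theorem~\ref{t:main} is asserted only under the additional assumption~\eqref{e:time}}, and it gives GOE statistics. Any error of norm $O(L^{-1/2})$ satisfies (A3), and we call such errors negligible.

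\subsection{Subspace with $k$ excitations}

Identify states with functions on the sets $\cA$ of size $k$. Up to additive constants, which only change the phase of the state, $H=H_0+V$. Here $V(\cA)=\sum_{j\in\cA}h_j$ and $H_0=\frac12\sum_j(\mathrm{swap}_{j,j+1}-1)$. Both are bounded uniformly in $L$, and $H_0\mathbf 1=0$. We study
\[\Psi=e^{itH_0/2}e^{-itH}\mathbf 1,\qquad\mathbf 1=\sqrt N\,\Psi_0 .\]
Let $\mathcal V_d$ be the span of the functions $1_{\cA\supset\cB}$ with $|\cB|\le d$, and let $P_d$ project on $\mathcal V_d\ominus\mathcal V_{d-1}$. This is the subspace of total spin $L/2-d$. The operator $H_0$ preserves $\mathcal V_d$, and $V$ maps $\mathcal V_d$ into $\mathcal V_{d+1}$. The Taylor series of $P_d\Psi$ therefore starts at order $d$:
\[
P_d\Psi=(-it\bar h)^d\Big(P_d\sum_{|\cB|=d}\chi_\cB1_{\cA\supset\cB}+O(t\sqrt N)\Big).
\]
The map from the coefficients $\chi_\cB$ to this sum is $(S^+)^{k-d}/(k-d)!$, where $S^+$ raises the total magnetization. By the ladder relations, the leading term in the bracket has second moment matrix $c_d^2P_d$, where $c_d^2=\binom{L-2d}{k-d}$. For $d<k$ write this term as $c_dg_d$. Terms of different degrees are orthogonal, so (A1) and (A2) hold with
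\[g=\bigoplus_{d<k}g_d,\qquad T=\bigoplus_{d<k}c_d(t\bar h)^{d-k},\qquad P=P_k .\]
The errors $t\sqrt N/c_d$ are negligible. A deterministic unitary removes the phases $(-i)^d$.

For $d=k$ we need one more order. With a single excitation the vector $\Psi$ has entries
\[\varphi_j=1-ith_j-t^2h_j^2/2+O(t^3),\]
because $e^{itH_0/2}$ cancels the hopping term of order $t^2$. Put $\tilde\Psi(\cA)=\prod_{j\in\cA}\varphi_j$. The Taylor coefficients of $P_k\Psi$ and $P_k\tilde\Psi$ agree up to order $k$. The coefficients of order $k+1$ of $\Psi(\cA)$ and $\tilde\Psi(\cA)$ are bounded. They agree when the points of $\cA$ are more than $2k+4$ apart, since the excitations then move independently to that order. Only $O(N/L)$ sets violate this condition. Hence
\[t^{-k}|P_k(\Psi-\tilde\Psi)|=O(t\sqrt{N/L}+t^2\sqrt N),\]
which is negligible. Subtracting the same constant from every $\varphi_j$ changes $\tilde\Psi$ by an element of $\mathcal V_{k-1}$, and
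\[\varphi_j-1+\frac{t^2\bar h^2}2=-it\bar h\Big(x_j-\frac{iht}{\sqrt{15}}\,y_j+O(t^2)\Big).\]
Thus $(-it\bar h)^{-k}P_k\Psi=P(\chi+i\alpha\upsilon)$ up to a negligible error, with $\alpha=-ht\sqrt{k/15}$. This proves Theorem~\ref{t:main} for model (II).\qed

\subsection{Finite density of excitations}

Let $\phi$ be the one-site state of model (III), and let $\phi^\perp=\sin\vartheta\,|{\uparrow}\rangle-\cos\vartheta\,|{\downarrow}\rangle$. Put $a_j^+=|\phi^\perp\rangle\langle\phi|$ on site $j$, with adjoint $a_j$, and $a_\cA^+=\prod_{j\in\cA}a_j^+$. The vectors $a_\cA^+\Psi_0$ form an orthonormal basis. We study $\Psi=\mathcal Ue^{-itH}\Psi_0$, where
\[
\mathcal U=\exp\Big(-c_*t^2\sum_j(a_j^+-a_j)\Big)e^{itH_0},\qquad c_*=\tfrac14\bar h^2\sin2\vartheta\cos2\vartheta .
\]
With $u=-it$ and $V=\sum_jh_jS_j^z$, we have $d\Psi/du=V(u)\Psi$. The Hermitian generator is
\[
V(u)=\mathcal UV\mathcal U^*+2c_*u\sum_j(a_j^+-a_j)=\sum_{d=1}^{k+1}u^{d-1}V_d+O(Lt^{k+1}).
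\]
Each $V_d$ is a sum of bounded real terms, each involving the spins and fields of an interval of at most $d$ sites. The terms that need $d$ sites are linear in the fields.

We use the coupled-cluster form of the state~\cite{CK}. Define $\mathsf C=\sum_{d=1}^{k+1}u^d\mathsf C_d$, a polynomial in the commuting operators $a_j^+$, by solving
\[\frac{d\mathsf C}{du}\Psi_0=e^{-\mathsf C}\Big(\sum_du^{d-1}V_d\Big)e^{\mathsf C}\Psi_0\]
order by order through $u^k$. Expand the right side in nested commutators. A nonzero commutator joins overlapping intervals. By induction, the terms of $\mathsf C_d$ are real and live on intervals of at most $d$ sites, and those that need $d$ sites come directly from $V_d$. The residual is $\mathsf Z\Psi_0$, where $\mathsf Z$ is a sum of local polynomials in the $a_j^+$ and has norm $O(Lt^{k+1})$. Since $\mathsf Z$ commutes with $e^{\mathsf C}$, Duhamel's formula and Gr\"onwall's inequality give
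\[|\Psi-e^{\mathsf C}\Psi_0|=O(Lt^{k+2}).\]
As $k\ge2$, we have $Lt^2=O(1/L)$, so this error is negligible after division by $t^k$.

Put $\beta=\frac12t\bar h\sin2\vartheta$, so that $\theta=\beta^{2k}$. For $\cB\ne\emptyset$, the coefficient of $a_\cB^+$ in $\mathsf C$ is $(-i\beta)^{|\cB|}c_\cB$. It vanishes if $\cB$ has diameter greater than $k$. By the structure just described, $c_\cB=c_\cB^0+O(t)$, where $c_\cB^0$ is a bounded real linear form in $(x_j)_{j\in\cB}$. The first two orders of the recursion give
\begin{equation}\label{e:single}
c_{\{j\}}=x_j+\frac{iht\cos2\vartheta}{\sqrt{15}}\,y_j+it(\mathsf Rx)_j+O(t^2).
\end{equation}
The first two terms come from a single precessing spin, with the mean of $h_j^2$ cancelled by $c_*$. The matrix $\mathsf R$ is bounded, real and of range one. Its entries are a fixed multiple of $\langle\Psi_0,S_j^z[H_0,S_{j'}^z]\Psi_0\rangle$, because $\langle\Psi_0,[H_0,S_{j'}^z]\Psi_0\rangle=0$. It is symmetric, since $H_0$ and $\Psi_0$ are real and the $S_j^z$ commute.

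The amplitude of $e^{\mathsf C}\Psi_0$ on $a_\cA^+\Psi_0$ is a common scalar times $(-i\beta)^{|\cA|}f_\cA$. Here $f_\cA$ is the sum of $\prod_\cB c_\cB$ over the partitions of $\cA$. Define $f_\cA^0$ in the same way from the $c_\cB^0$. Then
\[|f_\cA|\le C^{|\cA|},\qquad|f_\cA-f_\cA^0|\le tC^{|\cA|}.\]
By normalization, the common scalar has modulus $1+O(1/L)$. We discard its phase, absorb its modulus in $r$, and remove the phases $(-i)^{|\cA|}$ by a unitary. The real polynomial $f_\cA^0$ is $\chi_\cA$ plus a combination of the $\chi_\cB$ with $\cB\subsetneq\cA$ such that every point of $\cA$ is within distance $k$ of $\cB$. For sets of bounded size, the matrix that expresses $f^0$ through the monomials thus has boundedly many entries in each row and column. Being unitriangular with respect to size, it is bounded and has a bounded inverse.

Call $\cA$ separated if its points are more than $k$ apart. We divide the state by $\beta^k$ and split the sets into three classes.

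\emph{Sets with $|\cA|<k$, and nonseparated sets with $|\cA|=k$.} This class has $O(n/L)$ members and is closed under taking subsets. Replacing $f$ by $f^0$ on it is negligible. Take $g$ to be the vector of its monomials $\chi_\cA$. Take $T$ to be the unitriangular matrix above, followed by $\operatorname{diag}(\beta^{|\cA|-k})$. Then (A1) and (A2) hold, with $P$ the coordinate projection on the separated sets of size $k$.

\emph{Sets with $|\cA|>k$.} Those of size $k+d$ contribute a vector of norm at most $C\sqrt n(Ct\sqrt L)^d$. The sum over $d\ge3$ is negligible, and so is the replacement of $f$ by $f^0$ for $d=1,2$. What remains is real, has norm $O(\sqrt{n/L})$, and has linear forms of order $t$ in every $L^d$. It satisfies (A3).

\emph{Separated sets with $|\cA|=k$.} Here $f_\cA=\prod_{j\in\cA}c_{\{j\}}$. Let $\hat{\mathsf R}$ be the sum of $\mathsf R$ acting on each point of $\cA$, compressed to the separated sets. It is bounded and symmetric, and the compression affects only $O(n/L)$ sets. By~\eqref{e:single}, up to a negligible error,
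\[f=P(\chi+i\alpha\upsilon)+it\hat{\mathsf R}P\chi,\qquad\alpha=ht\sqrt{k/15}\,\cos2\vartheta .\]
The deterministic unitary $e^{-it\hat{\mathsf R}}$ removes the last term, at a cost $O(t^2\sqrt n)$. This gives~\eqref{e:form} and proves Theorem~\ref{t:main} for model (III).\qed

\section{Conclusions}\label{s:concl}

We have shown that the short-time bulk statistics of the mixed states (I)--(III), averaged over a mesoscopic window, are those of Pandey and Mehta, with the parameter~\eqref{e:Lambda}. The crossover is driven by the second-order response to the disorder, which is out of phase with the first-order response. It is enough that the two be uncorrelated, even though one may be a function of the other. In the chains, the interaction enters the band at this order only through a symmetric matrix, which a change of basis removes. This is why neither chaos of the Hamiltonian nor a number of random variables of order $N$ is needed.

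Our results concern bounded $\tau$, with $t=O(N_{\rm s}^{-1/2})$ in the chains. GUE statistics are reached by letting $\tau\to\infty$ after the limit of large size, except at the tilt $\cos2\vartheta=0$, where the statistics remain GOE on this time scale. We have not treated Gaussian initial states in the chains, nor the half-filled sector with $N_{\rm s}=N$, where the degree $k$ would have to grow with $L$. It remains open whether the short-time deviation from the GOE observed there in~\cite{CMTT} survives in large systems.

\begin{thebibliography}{99}
\bibitem{ZPNC} K.~\.Zyczkowski, K.~A.~Penson, I.~Nechita and B.~Collins, Generating random density matrices, J. Math. Phys. 52 (2011) 062201.
\bibitem{CMTT} M.~Carrera-N\'u\~nez, A.~M.~Mart\'inez-Arg\"uello, J.~M.~Torres and E.~J.~Torres-Herrera, Onset of universality in the dynamical mixing of a pure state, arXiv:2109.10495.
\bibitem{PM} A.~Pandey and M.~L.~Mehta, Gaussian ensembles of random Hermitian matrices intermediate between orthogonal and unitary ones, Commun. Math. Phys. 87 (1983) 449.
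\bibitem{MP} M.~L.~Mehta and A.~Pandey, On some Gaussian ensembles of Hermitian matrices, J. Phys. A 16 (1983) 2655.
\bibitem{FNH} P.~J.~Forrester, T.~Nagao and G.~Honner, Correlations for the orthogonal-unitary and symplectic-unitary transitions at the hard and soft edges, Nucl. Phys. B 553 (1999) 601.
\bibitem{FKPT} J.~B.~French, V.~K.~B.~Kota, A.~Pandey and S.~Tomsovic, Statistical properties of many-particle spectra V, Ann. Phys. 181 (1988) 198.
\bibitem{EZ} B.~Eisley and A.~Zhang, Universality of the Mehta--Pandey ensembles, arXiv:2612.06497.
\bibitem{FMPW} Z.~Fan, R.~Ma, E.~Paquette and Z.~Wang, Anisotropic local law for non-separable sample covariance matrices, arXiv:2602.17960.
\bibitem{MM} R.~Ma and T.~Misiakiewicz, The anisotropic local law for sample covariance matrices under quadratic-form concentration, arXiv:2609.09440.
\bibitem{BVZ} J.~Bryson, R.~Vershynin and H.~Zhao, Marchenko--Pastur law with relaxed independence conditions, Random Matrices Theory Appl. 10 (2021) 2150040.
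\bibitem{BH} P.~Bourgade and J.~Huang, Loop equations characterize random matrix statistics, arXiv:2607.07617.
\bibitem{EY} L.~Erd\H os and H.-T.~Yau, \emph{A Dynamical Approach to Random Matrix Theory}, American Mathematical Society, 2017.
\bibitem{Tropp} J.~A.~Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8 (2015) 1.
\bibitem{dJ} P.~de Jong, A central limit theorem for generalized multilinear forms, J. Multivariate Anal. 34 (1990) 275.
\bibitem{NPR} I.~Nourdin, G.~Peccati and G.~Reinert, Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos, Ann. Probab. 38 (2010) 1947.
\bibitem{HL} J.~Huang and B.~Landon, Local law and mesoscopic fluctuations of Dyson Brownian motion for general $\beta$ and potential, arXiv:1612.06306.
\bibitem{CES} G.~Cipolloni, L.~Erd\H os and D.~Schr\"oder, Eigenstate thermalization hypothesis for Wigner matrices, Commun. Math. Phys. 388 (2021) 1005.
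\bibitem{LSY} B.~Landon, P.~Sosoe and H.-T.~Yau, Fixed energy universality of Dyson Brownian motion, Adv. Math. 346 (2019) 1137; arXiv:1609.09011.
\bibitem{LY} B.~Landon and H.-T.~Yau, Convergence of local statistics of Dyson Brownian motion, Commun. Math. Phys. 355 (2017) 949.
\bibitem{CK} F.~Coester and H.~K\"ummel, Short-range correlations in nuclear wave functions, Nucl. Phys. 17 (1960) 477.
\end{thebibliography}

\end{document}
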